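\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,tabularx,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RER}{\mathrm{RER}}
\newcommand{\gb}{\bar{\gamma}}
\newcommand{\bmax}{\beta_{\max}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}
\allowdisplaybreaks

\title{Sharp Limits of Hopping and Withholding Attacks on Multiple Pools with Monotone Payout Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attacks on mining pools are usually evaluated one strategy and one payout scheme at a time, which sets no upper limit on what a miner can take. We bound all adaptive combinations of hopping, block withholding, forking and selfish mining, against any number of pools, under every block-dependent scheme that never weights an older share above a newer one. This class contains Pay-Per-Last-N-Shares (PPLNS), Proportional (PROP) and exponential decay (EXP). We assume constant honest hashpower and block rewards, and that shares other than blocks are submitted without delay. The largest relative gain over these schemes and strategies is an explicit entropy-like function of the adversarial hash fraction $\alpha<1/2$ and the pool sizes. The formula is exact under an explicit condition that makes forks unprofitable, and otherwise gives the revenue within a factor $1/(1-\alpha)$. As $\alpha\to0$, it tends to $1/e$ for one pool and to $\ln m$ for $m\geq3$ pools. We then let a total hash fraction $\beta$ be split into pools of vanishing size. Every scheme in the class whose memory is bounded in time concedes a gain of at least $\beta/(\alpha+\beta)$ in this limit, so a miner with $\alpha\ll\beta$ almost doubles its revenue. Under the fork condition, this is the exact optimum for EXP at every fixed decay rate. For PROP, we find the optimal hopping gain in the same limit. As $\alpha/\beta\to0$, it grows like $\ln(\beta/\alpha)$ and withholding adds only $o(1)$. PPLNS with a fixed window concedes $O(\alpha)$ for any number of pools.
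\end{abstract}

\section{Introduction}
Most miners of a Proof-of-Work (PoW) blockchain such as Bitcoin~\cite{nakamoto} are too small to find blocks regularly, so they work in pools. A pool measures work by partial solutions (pPoW) and earns from full solutions (fPoW). Under a block-dependent payout scheme, the reward of each fPoW is divided among earlier shares. The standard examples are Proportional (PROP), Pay-Per-Last-N-Shares (PPLNS) and exponential decay (EXP)~\cite{rosenfeld}.

A member can exploit such a scheme by controlling its fPoWs. It can discard them~\cite{courtois,luu,eyal}, use them to create forks (FAW)~\cite{faw}, or hold them while moving more power into the pool. The last idea appears as lie-in-wait~\cite{rosenfeld}, Power Adjusting Withholding (PAW)~\cite{paw} and Temporary PAW (T-PAW)~\cite{tpaw}. Several of these attacks have multi-pool versions~\cite{rosenfeld,luu,faw,paw}, each analyzed within a fixed family of strategies. For solo miners, in contrast, the discovery of selfish mining~\cite{selfish} was followed by bounds over general strategy spaces~\cite{ssz,kkkt,sakurai}. For Pay-Per-Share, which is not block-dependent, the optimal withholding attack is given in~\cite{aoa}.

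A member can also choose when to mine, which is called hopping. A negligible miner gains about $28\%$ from one PROP pool~\cite{raulo,rosenfeld}, and its gain grows logarithmically with the number of such pools~\cite[App.~B]{rosenfeld}. Our starting point is the work of Doger and Ulukus~\cite{du}. They introduce Power Adjusting Hopping (PAH) for a miner of any size, and compute the gains of PAH and T-PAW against one pool under each of the three schemes. They leave open strategies that combine hopping with withholding, and attacks on several pools.

Three questions therefore remain. First, each known attack is a lower bound, and we know of no matching limit on future attacks. Second, every scheme has needed its own analysis, so it is unclear which weaknesses come from a particular formula and which come from paying for recent work at all. Third, the gains found for one pool may not describe a network of many pools. Our contributions, in the model of Section~\ref{sec:model}, are as follows (also see Tables~\ref{tab:gap} and~\ref{tab:summary}).
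\begin{itemize}
\item We determine the largest gain over all strategies and all \emph{monotone} schemes, for any number and sizes of pools. The value is exact under a \emph{fork condition}, which holds unless the adversary or a pool is large or the adversary wins most ties. Without it, the revenue is determined within a factor $1/(1-\alpha)$.
\item We show that one attack works against every monotone scheme with short memory. Under the fork condition, it is asymptotically optimal against EXP, both for fast decay and for small pools. When the pools are much smaller than the adversary and their total is much larger, it almost doubles the revenue.
\item We find the optimal hopping gain of a miner of any size against many small PROP pools. As $\alpha/\beta\to0$, no strategy exceeds it by more than $o(1)$.
\item We show that PPLNS with a fixed window concedes $O(\alpha)$ to every strategy, uniformly in the number of pools.
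\end{itemize}
The main idea is that a monotone scheme can pay the adversary no more than what the one-sided Hardy--Littlewood maximal function of its power allocation allows. A separate random walk argument charges every wasted block to the adversary, which removes forks from the problem.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\columnwidth}{|l|X|X|}
\hline
\textbf{Topic} & \textbf{Closest work~\cite{du}} & \textbf{This paper}\\
\hline
Strategies & T-PAW and PAH, separately & All adaptive strategies that do not delay pPoWs\\
\hline
Schemes & Four specific schemes & All monotone schemes\\
\hline
Pools & One & Any number\\
\hline
\end{tabularx}
\caption{Scope of the closest work and of this paper.}
\label{tab:gap}
\end{table}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\columnwidth}{|X|l|}
\hline
\textbf{Scheme} & \textbf{Optimal relative gain}\\
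\hline
Worst monotone scheme$^\dagger$ & $\ln(1+\beta/\alpha)$\\
\hline
PROP, as $\alpha/\beta\to0$ & $\ln(\beta/\alpha)-0.577\ldots+o(1)$\\
\hline
EXP, any fixed decay rate$^\dagger$ & $\beta/(\alpha+\beta)$\\
\hline
Monotone, bounded memory & at least $\beta/(\alpha+\beta)$\\
\hline
PPLNS, fixed window, as $\alpha\to0$ & $O(\alpha)$\\
\hline
\end{tabularx}
\caption{Many small pools of total size $\beta$. Rows marked $\dagger$ assume the fork condition \eqref{eq:fork}.}
\label{tab:summary}
\end{table}

\section{System Model}\label{sec:model}
We extend the model of~\cite{du} to several pools and general strategies. Each block is worth $1$, and time is scaled so that the whole network finds blocks at rate $1$. A hash fraction $x$ performs $xt$ units of \emph{blockwork} in time $t$ and finds blocks as a Poisson process of rate $x$.

\emph{Participants:} The adversary has hash fraction $0<\alpha<1/2$. There are $m$ pools, and the honest members of pool $i$ have the constant hash fraction $\beta_i>0$. All remaining miners are honest, and honest blocks become public at once. We write
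\begin{align}
\beta=\sum_i\beta_i,\qquad \bmax=\max_i\beta_i,\qquad a_i=\frac{\alpha}{\alpha+\beta_i}.
\end{align}

\emph{Strategies:} At time $t\geq0$, the adversary puts hashpower $u_i(t)\geq0$ into pool $i$, with $\sum_iu_i(t)\leq\alpha$, and mines solo with the rest. We set $u_i(t)=0$ for $t<0$. Solo power may extend any block, public or private, whereas an fPoW of a pool extends a longest public chain. The adversary may publish each of its blocks, together with its ancestors, at any time or never. The manager receives an fPoW when it is published. All decisions may be randomized and may depend on the entire past. As in~\cite{du}, pPoWs form a fluid and are submitted as they are produced, so share withholding~\cite{chang} is excluded. A \emph{hopping strategy} is one whose blocks all extend the longest chain and are published immediately.

\emph{Forks:} The \emph{canonical tip} is the first published block of maximal height. This block and its ancestors are \emph{canonical}. Honest miners extend the canonical tip, with one exception: a fraction at most $\gb$ of the honest hashpower may extend other public blocks of the same height that were found before the canonical tip was published. This covers the tie parameter $\gamma$ and the rational manager of~\cite{du}, with $\gb=(\gamma(1-\alpha-\beta)+\beta)/(1-\alpha)$. Let
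\begin{align}
\omega=(1-\gb)\Big(\frac{1-2\alpha}{1-\alpha}\Big)^2.
\end{align}
A number $G\geq0$ satisfies the \emph{fork condition} if
\begin{align}
(1+G)(\alpha+\bmax)\leq\omega.\label{eq:fork}
\end{align}

\emph{Metrics:} Let $B_C(t)$ be the number of blocks found after time $0$ that are canonical at time $t$, and let $B_A(t)$ be the reward of the adversary from them. Its revenue ratio and its relative extra reward, or \emph{gain}, are
\begin{align}
\rho_A=\limsup_{t\to\infty}\frac{\E[B_A(t)]}{\E[B_C(t)]},\qquad \RER=\frac{\rho_A}{\alpha}-1.
\end{align}
We write $\RER^*$ for the supremum over all strategies. These metrics describe income after the difficulty has adjusted. We prove every lower bound for the smaller ratio $\E[B_A(t)]/t$, so none of our attacks needs a difficulty adjustment.

\subsection{Monotone Payout Schemes}
Consider a canonical block of pool $i$ that is received at time $t$. A scheme is \emph{monotone} if it divides the reward in proportion to weights $w(s)\geq0$ that are nondecreasing in the submission time $s\leq t$ of a share, with $0<\int_{-\infty}^tw<\infty$. The function $w$ may depend on the history in any way, and different pools may use different schemes. The adversary receives
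\begin{align}
r=\frac{U}{U+\beta_i},\qquad U=\frac{\int_{-\infty}^tw(s)u_i(s)\,ds}{\int_{-\infty}^tw(s)\,ds}.\label{eq:r}
\end{align}
In particular, $r\leq a_i$. The scheme has \emph{memory} at most $\tau$ if the mean age of its weights is always at most $\tau$, i.e.,
\begin{align}
\int_{-\infty}^t(t-s)w(s)\,ds\leq\tau\int_{-\infty}^tw(s)\,ds.
\end{align}

A \emph{round} runs between the receipts of consecutive canonical blocks of a pool, and the first round starts at time $0$. The three standard schemes are monotone.
\begin{itemize}
\item Under $W$-PPLNS, $w$ is the indicator of the last $W$ units of pool blockwork.
\item Under PROP, $w$ is the indicator of the round.
\item Under EXP with decay rate $\lambda$, $w(s)=e^{-\lambda(t-s)}$ on the round and $w=0$ before it. The memory is at most $1/\lambda$.
\end{itemize}
Fixed time windows and the global-reset scheme discussed in~\cite{du} are monotone as well.

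\section{The Largest Gain under Monotone Payout Schemes}\label{sec:worst}
Let $\mathcal{F}=\{f\in[0,1]^m:\sum_if_i\leq1\}$, where $f_i$ stands for the long-run fraction of the adversarial work spent in pool $i$. Define
\begin{align}
H=\max_{f\in\mathcal{F}}\ \sum_{i=1}^mf_i\ln\frac{\beta_i+\alpha f_i}{(\beta_i+\alpha)f_i},\label{eq:H}
\end{align}
where a term with $f_i=0$ is zero.

\begin{theorem}\label{thm:worst}
Fix $\alpha$, $\gb$ and the pool sizes.
\begin{itemize}
\item[(i)] For any monotone schemes, $\RER^*\leq\frac{H+\alpha}{1-\alpha}$. If $H$ satisfies the fork condition, then $\RER^*\leq H$.
\item[(ii)] There are monotone schemes, with arbitrarily short memory, against which a hopping strategy has $\RER=H$.
\end{itemize}
Hence, if $H$ satisfies the fork condition, the largest gain over all monotone schemes and all strategies is exactly $H$.
\end{theorem}

The proof is in Appendices~\ref{app:forks} and~\ref{app:worst}. The schemes in (ii) are simple. Each pool pays proportionally and clears its shares periodically by the clock, and the clearing times of the pools are staggered. The adversary visits each pool just after it clears.

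\begin{corollary}\label{cor:worst}
Let $h_1=1/e$, $h_2=2/e$, and $h_m=\ln m$ for $m\geq3$. Then $H\leq h_m$ and
\begin{align}
\ln\frac{\alpha+\beta}{\alpha+\bmax}\leq H\leq\ln\frac{\alpha+\beta}{\alpha}.\label{eq:Hbounds}
\end{align}
For fixed pools and any $\gb$, the largest gain over all monotone schemes and strategies tends to $h_m$ as $\alpha\to0$.
\end{corollary}

Thus, a negligible miner cannot gain more than $1/e\approx36.8\%$ from one monotone pool, whatever it does with its blocks. The classical $28\%$ of PROP is already about three quarters of this limit.

\begin{remark}
For $G=\bmax=\gb=0$, condition \eqref{eq:fork} reads $\alpha^3-6\alpha^2+5\alpha-1\leq0$. This is the bound $\alpha\leq0.308$ of Kiayias et al.~\cite{kkkt}, who also use gambler's ruin estimates. Better thresholds are known for solo mining~\cite{ssz}. They do not apply directly here, because the blocks of the adversary have unequal values and its revenue ratio exceeds $\alpha$.
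\end{remark}

\section{Optimal Attacks under EXP, PROP and PPLNS}\label{sec:schemes}

\subsection{Short Memory and EXP}
Let pool $i$ use a monotone scheme with memory at most $\tau_i$, and define
\begin{align}
\eta&=\max_i\frac{\beta_i\tau_i}{\alpha+\beta_i},\\
L&=\max_{f\in\mathcal{F}}\ \sum_{i=1}^mf_i\Big(\frac{\beta_i}{\beta_i+\alpha f_i}-\frac{\beta_i}{\beta_i+\alpha}\Big).\label{eq:L}
\end{align}
The parameter $\eta$ is small if the pools forget quickly. For fixed memory, it is also small if each pool is much smaller than the adversary.

We use the multi-pool lie-in-wait attack of~\cite[Sec.~6.2.2]{rosenfeld} with the deadline $T$ of~\cite{tpaw}. Fix $f\in\mathcal{F}$ and let $x_i=\alpha f_i$. The attack alternates between two phases.
\begin{itemize}
\item \emph{Search phase:} The adversary puts $x_i$ into each pool $i$ and mines solo and honestly with the rest, until it finds an fPoW in some pool.
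\item \emph{Withholding phase:} It moves all its power to that pool and releases the fPoW after time $T$. If an honest block appears first, it discards the fPoW and ends the phase. Further fPoWs found in this phase are discarded.
\end{itemize}
When $\eta$ is small, a brief withholding phase buys almost the fraction $a_i$ of the withheld block. The work of the search phase is then paid twice: once from the blocks that it finds, and once from the blocks of the honest members.

\begin{theorem}\label{thm:short}
Let pool $i$ use a monotone scheme with memory at most $\tau_i$.
\begin{itemize}
\item[(i)] For $0<T\leq1$, with $x=\sum_ix_i$, the attack above gives
\begin{align}
\rho_A\geq{}&(1-\alpha T)\Big(\alpha-x+\frac{Te^{-T}}{T+2\eta}\sum_ia_ix_i\Big)\nonumber\\
&+\Big(1-\alpha T\ln\frac{e}{\alpha T}\Big)\sum_i\frac{\beta_ix_i}{\beta_i+x_i}.\label{eq:attack}
\end{align}
In particular, if $\eta\leq1$, then
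\begin{align}
\RER^*\geq L-\sqrt{\eta}\,\big(5+\ln(1/\eta)\big).\label{eq:Llower}
\end{align}
\item[(ii)] Suppose that each pool $i$ uses EXP with decay rate $1/\tau_i$, and let $G=L+(\alpha+\beta)\eta$. Then $\RER^*\leq\frac{G+\alpha}{1-\alpha}$. If $G$ satisfies the fork condition, then $\RER^*\leq G$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:short}. Suppose that $H$ satisfies the fork condition and $\eta\to0$. By Theorems~\ref{thm:worst} and~\ref{thm:short}, the optimal gain under any monotone schemes then lies between $L-o(1)$ and $H$. Both ends are attained, and EXP attains the lower one. Even this lower end is large when the pools are small.

\begin{corollary}\label{cor:short}
Fix $\alpha$, $\beta$ and $\gb$, and let $\bmax\to0$ and $\max_i\beta_i\tau_i\to0$. For any monotone schemes with memories at most $\tau_i$,
\begin{align}
\liminf\RER^*\geq\frac{\beta}{\alpha+\beta}.
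\end{align}
If the pools use EXP with decay rates $1/\tau_i$ and $2\alpha\leq\omega$, then $\RER^*\to\beta/(\alpha+\beta)$.
\end{corollary}

For one pool, the decay rate of EXP trades PAH against T-PAW~\cite{du}. In the limit of Corollary~\ref{cor:short}, all fixed decay rates give the same gain, and adding hopping to withholding does not increase it.

\subsection{PROP}
Let $E_1(y)=\int_y^\infty e^{-s}s^{-1}ds$, let $\gamma_E$ be Euler's constant, and define
\begin{align}
y^*=\ln\Big(1+\frac{\alpha}{\beta}\Big),\qquad P=\Big(1+\frac{\beta}{\alpha}\Big)\,y^*E_1(y^*).
\end{align}

\begin{theorem}\label{thm:prop}
Let all pools use PROP.
\begin{itemize}
\item[(i)] Every hopping strategy has $\RER\leq P$. For fixed $\alpha$ and $\beta$, the supremum over hopping strategies tends to $P$ as $\bmax\to0$.
\item[(ii)] As $\alpha/\beta\to0$, we have $P=\ln(\beta/\alpha)-\gamma_E+o(1)$ and $\RER^*\leq P+o(1)$, uniformly in $\gb$ and in the number and sizes of the pools.
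\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:prop}. In the limit, the optimal hopper supplies the first $y^*$ units of blockwork of every round of every pool, which uses all of its power.

\subsection{PPLNS}
In a small pool, a window of $W$ units of blockwork lasts for a time of order $W/\beta_i$. Hence, Corollary~\ref{cor:short} does not apply to PPLNS with a fixed window, and the gain in fact stays small.

\begin{proposition}\label{prop:pplns}
If every pool uses PPLNS with a window of at least $W$, then for any $\gb$ and any number and sizes of pools,
\begin{align}
\RER^*\leq\frac{\alpha}{1-\alpha}+\frac{2\alpha}{W(1-2\alpha)^2}.
\end{align}
\end{proposition}

The proof is in Appendix~\ref{app:pplns}. We do not claim that its constants are sharp.

\section{Numerical Results}
We evaluate the formulas for two parameter pairs from~\cite{du}, with $\beta$ split into $m$ equal pools. No simulation is involved. The fork condition holds for every upper bound in this section whenever $\gb\leq3/4$.

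\begin{table}[t]
\centering
\begin{tabular}{ccc|cccc}
\toprule
$\alpha$ & $\beta$ & & $m=1$ & $m=10$ & $m=100$ & $m\to\infty$\\
\midrule
0.01 & 0.1 & $H$ & 34.6 & 170.5 & 230.3 & 239.8\\
 & & $L$ & 2.2 & 40.9 & 81.8 & 90.9\\
 & & $P$ & -- & -- & -- & 195.7\\
\midrule
0.05 & 0.1 & $H$ & 28.2 & 91.6 & 107.9 & 109.9\\
 & & $L$ & 6.7 & 50.0 & 64.7 & 66.7\\
 & & $P$ & -- & -- & -- & 84.3\\
\bottomrule
\end{tabular}
\caption{Optimal gain (\%) under the worst monotone schemes ($H$), under EXP as the decay rate tends to infinity ($L$), and for hopping under PROP ($P$).}
\label{tab:num}
\end{table}

\emph{Combined attacks on one EXP pool:} For $(\alpha,\beta)=(0.01,0.1)$ and the slush decay rate $\lambda=2$, the best attack reported in~\cite{du} gains $3.837\%$. By Theorem~\ref{thm:short}(ii), no strategy gains more than $L+\beta/\lambda<7.2\%$. Combining hopping with withholding therefore cannot double the known gain in this case.

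\emph{Many EXP pools:} Keep the same $\alpha$, $\beta$ and $\lambda$, and let $m=100$. With $f_i=1/m$ and $T=1/4$, the bound \eqref{eq:attack} guarantees a gain above $41\%$. The optimum tends to $90.9\%$ as $m\to\infty$. Table~\ref{tab:num} shows that, under fast decay, ten pools already allow $40.9\%$.

\emph{PROP and PPLNS:} For the same $\alpha$ and $\beta$, the hopping gain under PROP rises from $26.454\%$ for PAH against one pool~\cite{du} to $195.7\%$ as $m\to\infty$. Under PPLNS with $W=2$, the gain stays below $2.1\%$ for every $m$.

\section{Conclusion}
Under the fork condition, we determined the largest gain that hopping, withholding and forking can extract from any collection of monotone pools. For many small pools, we identified asymptotically optimal attacks on EXP and, as $\alpha/\beta\to0$, on PROP. Their gains far exceed the single-pool values, whereas the gain under PPLNS remains $O(\alpha)$. For fixed pool sizes, our bounds do not determine the optimum under PROP, under PPLNS, or under EXP with a fixed decay rate. Delayed pPoWs and variable block rewards are outside our model. So are schemes that fix the payout when a job is issued. These are not monotone, since they give no weight to the newest shares, and they may let a small pool have short memory without the loss of Corollary~\ref{cor:short}.

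\appendices

\section{The Cost of Forks}\label{app:forks}
Fix a strategy and a horizon $t$. Let $N$ be the number of adversarial blocks found by time $t$ that are not canonical at time $t$.

\begin{lemma}\label{lem:fork}
For every strategy, $\E[N]\geq\omega\,(t-\E[B_C(t)])$.
\end{lemma}

\begin{Proof}
Let $h$ be the height of the canonical tip and $\bar h\geq h$ the largest height of any block, both zero at time $0$. Each honest block raises $h$ by one, so honest blocks have distinct heights. Call a block \emph{late} if a block of the same height is already public when it is found. A late block is adversarial, is never the canonical tip, and has no honest child. Call an honest block \emph{contested} if $\bar h>h$ just before it is found.

Let $D$ and $K$ count the late and the contested blocks found by time $t$, and let $O$ count the honest blocks that are not canonical at time $t$. Late and contested blocks do not raise $\bar h$, hence
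\begin{align}
K+D\leq O+N,\qquad \E[O+N]=t-\E[B_C(t)].\label{eq:count}
\end{align}
Let $q=\alpha/(1-\alpha)$. Starting from any stopping time, the probability that the adversary ever finds $j$ more blocks than the honest miners is $q^j$.

\emph{Step 1, late blocks:} Suppose that a late block $b$ is canonical at some time. Follow the canonical chain from $b$ to the first block $b'$ that is not late. Such a block exists, since the tip is not late. Every block from $b$ to $b'$ is late or has a late parent, and so is adversarial. Moreover, $b'$ was higher than every public block when it was found. Thus, after $b$ and up to $b'$, the adversary found at least one more block than the honest miners. Given the past at its discovery, a late block therefore becomes canonical with probability at most $q$.

\emph{Step 2, uncontested honest blocks:} All other blocks at the height of such a block are late. If it is not canonical, a late block of its height is. By Step~1, these blocks contribute at most $q\E[D]$ to $\E[O]$.

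\emph{Step 3, contested blocks with a long lead:} Let $K_2$ count the honest blocks found when $\bar h-h\geq2$. Each of them lowers $(\bar h-h-1)^+$ by one. This quantity rises only when the adversary finds a block while $\bar h>h$, and then by at most one. While $\bar h>h$, adversarial blocks arrive at rate $\alpha$ and contested blocks at rate $1-\alpha$. Hence, $\E[K_2]\leq q\E[K]$.

\emph{Step 4, the other contested blocks:} Just after such a block $c$ is found, $h=\bar h$ equals the height of $c$. With probability at least $(1-\alpha)(1-\gb)$, the next block found is an honest child $c'$ of $c$, and $c'$ is uncontested. If $c$ later leaves the canonical chain, then $c'$ is replaced by a late block $b$ found after $c'$. Counting the blocks from $b$ to $b'$ as in Step~1, now including $b$, the adversary has found at least two more blocks than the honest miners since $c'$. Thus, $c$ stays canonical forever with conditional probability at least
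\begin{align*}
(1-\alpha)(1-\gb)(1-q^2)=(1-\gb)(1-q).
\end{align*}

Since $\omega=(1-\gb)(1-q)^2\leq1-q$, Steps~2--4 give
\begin{align*}
\E[O]&\leq q\E[D]+\E[K]-(1-\gb)(1-q)\E[K-K_2]\\
&\leq(1-\omega)\E[D+K].
\end{align*}
By \eqref{eq:count}, $\E[O]\leq(1-\omega)\E[O+N]$, which is the claim.
\end{Proof}

In the upper bounds below, we write
\begin{align}
X_i=\int_0^tu_i(s)\,ds,\qquad x_i=\frac{\E[X_i]}{t},\qquad f_i=\frac{x_i}{\alpha},
\end{align}
so that $f\in\mathcal{F}$. Let $V_i$ be the reward of the adversary from the blocks that were found by honest members of pool $i$ and are canonical at time $t$.

\begin{lemma}\label{lem:reduce}
Let the schemes be monotone and $G\geq0$. Suppose that a strategy satisfies, as $t\to\infty$,
\begin{align}
\sum_i\big(\E[V_i]-(1-a_i)x_it\big)\leq\alpha Gt+o(t).\label{eq:hyp}
\end{align}
Then $\RER\leq\frac{G+\alpha}{1-\alpha}$. If $G$ satisfies the fork condition, then $\RER\leq G$.
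\end{lemma}

\begin{Proof}
Give each solo block of the adversary the nominal value $1$, and each of its fPoWs in pool $i$ the nominal value $a_i$. The expected total is $\alpha t-\sum_i(1-a_i)x_it$. A canonical block pays the adversary at most its nominal value. Each of the other $N$ blocks pays nothing and has a nominal value of at least $\alpha/(\alpha+\bmax)$. By \eqref{eq:hyp},
\begin{align*}
\E[B_A(t)]\leq\alpha(1+G)t-\frac{\alpha\,\E[N]}{\alpha+\bmax}+o(t).
\end{align*}
Honest blocks have distinct heights, so $\E[B_C(t)]\geq(1-\alpha)t$, and the first claim follows. Under \eqref{eq:fork}, Lemma~\ref{lem:fork} shows that the subtracted term is at least $\alpha(1+G)(t-\E[B_C(t)])$. Hence, $\E[B_A(t)]\leq\alpha(1+G)\E[B_C(t)]+o(t)$.
\end{Proof}

\section{The Largest Gain under Monotone Schemes}\label{app:worst}
For a function $g\geq0$ on the real line, define the one-sided maximal function
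\begin{align}
Mg(s)=\sup_{\ell>0}\frac1\ell\int_{s-\ell}^sg(s')\,ds'.
\end{align}
We use the Hardy--Littlewood maximal inequality in the sharp form given by the rising sun lemma of Riesz~\cite{hl,riesz}: for integrable $g$ and $v>0$, the set $\{Mg>v\}$ has measure at most $v^{-1}\int g$. Since $Mg(s)$ depends only on the past of $s$, a bounded $g$ that vanishes at negative times satisfies
\begin{align}
\big|\{s\in[0,t]:Mg(s)>v\}\big|\leq\min\Big\{t,\frac1v\int_0^tg\Big\}.\label{eq:weak}
\end{align}

\begin{lemma}\label{lem:windows}
Let $w$ be the weight function of a monotone scheme for a block received at time $s$. The $w$-weighted average of any $g\geq0$ is at most $Mg(s)$. If the memory is at most $\tau$, then the interval $[s-T,s]$ carries at least the fraction $T/(T+2\tau)$ of the total weight.
\end{lemma}

\begin{Proof}
Every nonempty level set of $w$ is an interval that ends at $s$. Hence, $w/\int w$ is a mixture of uniform densities on $[s-S,s]$ for a random length $S$, which proves the first claim. The mean age is $\E[S]/2\leq\tau$. By Jensen's inequality, the fraction in question is
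\begin{align*}
\E\Big[\min\Big\{1,\frac TS\Big\}\Big]\geq\E\Big[\frac{T}{T+S}\Big]\geq\frac{T}{T+2\tau}.
\end{align*}
\end{Proof}

\subsection{Proof of Theorem~\ref{thm:worst}}
\emph{(i)} By \eqref{eq:r} and Lemma~\ref{lem:windows}, an honest block of pool $i$ found at time $s$ pays the adversary at most $Mu_i(s)/(Mu_i(s)+\beta_i)$. This bound is predictable, even if the weights depend on later forks. Such blocks arrive at rate $\beta_i$, and $Mu_i\leq\alpha$. Integrating over level sets and using \eqref{eq:weak},
\begin{align}
\E[V_i]&\leq\E\int_0^t\frac{\beta_i\,Mu_i(s)}{Mu_i(s)+\beta_i}\,ds\nonumber\\
&\leq t\int_0^\alpha\frac{\beta_i^2}{(v+\beta_i)^2}\min\Big\{1,\frac{x_i}{v}\Big\}\,dv\nonumber\\
&=t\,\frac{\beta_ix_i}{\beta_i+x_i}+tx_i\Big[\ln\frac{v}{v+\beta_i}+\frac{\beta_i}{v+\beta_i}\Big]_{v=x_i}^{v=\alpha}\nonumber\\
&=tx_i\Big(1-a_i+\ln\frac{\beta_i+\alpha f_i}{(\beta_i+\alpha)f_i}\Big).
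\end{align}
Thus, \eqref{eq:hyp} holds with $G=H$, and Lemma~\ref{lem:reduce} applies.

\emph{(ii)} Let $f$ attain \eqref{eq:H} and fix a period $\ell>0$. Pool $i$ clears its shares at the times $\ell(n+\sum_{j<i}f_j)$, $n\in\mathbb{Z}$, and weights all shares since the last clearing equally. This scheme is monotone, with memory at most $\ell/2$. The adversary mines in pool $i$ at full power for a time $\ell f_i$ after each clearing. These intervals are disjoint. It mines solo in the remaining time and publishes every block at once. Its revenue from pool $i$ per unit time is
\begin{align*}
&f_i(\alpha+\beta_i)a_i+\int_{f_i}^1\beta_i\,\frac{\alpha f_i}{\alpha f_i+\beta_is}\,ds\\
&\qquad=\alpha f_i+\alpha f_i\ln\frac{\beta_i+\alpha f_i}{(\beta_i+\alpha)f_i}.
\end{align*}
Adding the solo revenue $\alpha(1-\sum_if_i)$ gives $\alpha(1+H)$, and all blocks are canonical.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:worst}}
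The ratio $(\beta_i+\alpha f_i)/(\beta_i+\alpha)$ is at most $1$ and tends to $1$ uniformly on $\mathcal{F}$ as $\alpha\to0$. Hence, $H$ is at most $\max_{\mathcal{F}}\sum_if_i\ln(1/f_i)$ and tends to this value. For a given $F=\sum_if_i$, the maximum is $F\ln(m/F)$. The best choice is $F=\min\{1,m/e\}$, which gives $h_m$. By Theorem~\ref{thm:worst}, the largest gain lies between $H$ and $(H+\alpha)/(1-\alpha)$, so it also tends to $h_m$.

The choice $f_i=\beta_i/\beta$ gives the lower bound in \eqref{eq:Hbounds}. For the upper bound, Jensen's inequality shows that the sum in \eqref{eq:H} is at most
\begin{align*}
\sum_if_i\ln\Big(1+\frac{\beta_i}{\alpha f_i}\Big)\leq F\ln\Big(1+\frac{\beta}{\alpha F}\Big),
\end{align*}
and the right side increases with $F\leq1$.\hfill$\blacksquare$

\section{Short Memory and EXP}\label{app:short}

\subsection{Proof of Theorem~\ref{thm:short}(i)}
The case $x=0$ is honest mining, so let $x>0$. The attack creates no public fork, hence every published block is canonical. A search phase has mean length $1/x$ and a withholding phase lasts at most $T$. The long-run fraction $p$ of time spent withholding therefore satisfies $p\leq\alpha T$.

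\emph{Blocks of the adversary:} By the renewal reward theorem, solo blocks arrive at the long-run rate $(1-p)(\alpha-x)$, and fPoWs of pool $i$ are released at rate $(1-p)x_ie^{-(1-\alpha)T}$. At a release, Lemma~\ref{lem:windows} gives $U\geq\alpha T/(T+2\tau_i)$, so
\begin{align*}
r\geq\frac{\alpha T}{(\alpha+\beta_i)T+2\beta_i\tau_i}\geq a_i\,\frac{T}{T+2\eta}.
\end{align*}
This gives the first term of \eqref{eq:attack}.

\emph{Blocks of honest members:} Let $J$ be the indicator of the withholding phases, so that $u_i\geq x_i(1-J)$ at nonnegative times. Consider an honest block of pool $i$ at time $s$. By Markov's inequality, negative times carry at most the fraction $\min\{1,\tau_i/s\}$ of its weight. Lemma~\ref{lem:windows} and the concavity of $U/(U+\beta_i)$ then give
\begin{align*}
r\geq\frac{x_i}{x_i+\beta_i}\Big(1-MJ(s)-\min\Big\{1,\frac{\tau_i}{s}\Big\}\Big).
\end{align*}
The last term integrates to $O(\ln t)$ over $[0,t]$. By \eqref{eq:weak},
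\begin{align*}
\limsup_{t\to\infty}\frac1t\,\E\int_0^tMJ(s)\,ds&\leq\int_0^1\min\Big\{1,\frac{\alpha T}{v}\Big\}dv\\
&=\alpha T\ln\frac{e}{\alpha T}.
\end{align*}
These blocks arrive at rate $\beta_i$ and $MJ$ is predictable, which gives the second term of \eqref{eq:attack}.

Now let $f$ attain \eqref{eq:L}. Then
\begin{align*}
\Big(\alpha-x+\sum_ia_ix_i\Big)+\sum_i\frac{\beta_ix_i}{\beta_i+x_i}=\alpha(1+L),
\end{align*}
and each of the two terms on the left is at most $\alpha$. By \eqref{eq:attack},
\begin{align*}
L-\RER\leq\alpha T+T+\frac{2\eta}{T}+\alpha T\ln\frac{e}{\alpha T}.
\end{align*}
For $T=\sqrt\eta$, the right side is $\sqrt\eta\,\big(3+\alpha(2+\ln\frac1\alpha)+\frac\alpha2\ln\frac1\eta\big)$. Since $\alpha(2+\ln\frac1\alpha)<2$ for $\alpha<1/2$, we obtain \eqref{eq:Llower}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:short}(ii)}
Fix any strategy and a pool $i$, and let $\lambda=1/\tau_i$. The adversarial score without resets is
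\begin{align*}
z(s)=\lambda\int_0^se^{-\lambda(s-s')}u_i(s')\,ds',
\end{align*}
and it satisfies $\int_0^tz\leq X_i$. Consider a canonical honest block at time $s$ whose round has length $\ell$. Let $z'\leq z(s)$ be the same integral restricted to the round. The block pays the adversary $r=z'/(z'+\beta_i(1-e^{-\lambda\ell}))$, so
\begin{align*}
r-\frac{z'}{z'+\beta_i}=r\,\frac{\beta_ie^{-\lambda\ell}}{z'+\beta_i}\leq a_ie^{-\lambda\ell}.
\end{align*}
Let $\Delta(s)$ be the time since the last receipt before $s$ of any block of pool $i$, canonical or not, or since time $0$ if there is none. Then $\ell\geq\Delta(s)$, and we obtain the predictable bound
\begin{align*}
r\leq\frac{z(s)}{z(s)+\beta_i}+a_ie^{-\lambda\Delta(s)}.
\end{align*}
Each interval between receipts contributes at most $\tau_i$ to $\int e^{-\lambda\Delta}$, and the expected number of receipts by time $t$ is at most $(\beta_i+x_i)t$. Applying Jensen's inequality to the first term,
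\begin{align*}
\E[V_i]\leq t\,\frac{\beta_ix_i}{\beta_i+x_i}+a_i\beta_i\tau_i\big(1+(\beta_i+x_i)t\big).
\end{align*}
We have $a_i\beta_i\tau_i\leq\alpha\eta$ and $\sum_i(\beta_i+x_i)\leq\alpha+\beta$. Thus, \eqref{eq:hyp} holds with $G=L+(\alpha+\beta)\eta$, and Lemma~\ref{lem:reduce} applies.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:short}}
For a lower bound on $L$, take $f_i=\beta_i/\beta$. For an upper bound, drop the negative terms in \eqref{eq:L} and apply Jensen's inequality with the weights $\beta_i/\beta$. This gives
\begin{align*}
\frac{\beta}{\alpha+\beta}-\frac{\bmax}{\alpha+\bmax}\leq L\leq\frac{\beta}{\alpha+\beta}.
\end{align*}
In the stated limit, $\eta\to0$, so \eqref{eq:Llower} gives the first claim. For EXP, $(1+G)(\alpha+\bmax)$ tends to a value below $2\alpha\leq\omega$. Hence, the fork condition eventually holds, and Theorem~\ref{thm:short}(ii) gives the matching upper bound.\hfill$\blacksquare$

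\section{Optimal Attacks under PROP}\label{app:prop}
Let $\varphi(y)=e^yE_1(y)=\E[1/(y+Z)]$, where $Z\sim\mathrm{Exp}(1)$. This is the value of a share submitted when the round contains $y$ units of blockwork~\cite{rosenfeld,du}. The function $\varphi$ is decreasing, satisfies $y\varphi(y)\leq1$ and $\varphi'(y)=\varphi(y)-1/y$, and
\begin{align}
\int_0^y(\varphi(s)-1)e^{-s}ds=yE_1(y).\label{eq:phi}
\end{align}
We also write $g(\theta)=\int_0^\infty(\varphi(y)-\theta)^+e^{-y}dy$.

\subsection{Hopping Strategies}
Under a hopping strategy, let $Y_i(s)$ be the blockwork of the open round of pool $i$. For a function $\psi$, define
\begin{align*}
\langle\psi\rangle_A&=\frac1t\sum_i\E\int_0^t\psi(Y_i(s))\,u_i(s)\,ds,\\
\langle\psi\rangle_H&=\frac1t\sum_i\E\int_0^t\psi(Y_i(s))\,\beta_i\,ds,
\end{align*}
and let $x=\langle1\rangle_A\leq\alpha$.

\begin{lemma}\label{lem:ages}
Let $|\psi|$ be bounded by a multiple of $1+\varphi$, and let $\bar\psi=\int_0^\infty\psi(y)e^{-y}dy$. For every hopping strategy, as $t\to\infty$,
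\begin{align}
\E[B_A(t)]/t&=\alpha+\langle\varphi-1\rangle_A+o(1),\label{eq:value}\\
\langle\psi\rangle_A+\langle\psi\rangle_H&=(\beta+x)\,\bar\psi+o(1).\label{eq:occ}
\end{align}
\end{lemma}

\begin{Proof}
The process $Y_i$ grows at speed $\beta_i+u_i$ and jumps to zero at the same rate. Let $A_i$ be the adversarial part of $Y_i$. The reward collected from pool $i$, plus $A_i\varphi(Y_i)$, has drift
\begin{align*}
u_i\varphi(Y_i)+(\beta_i+u_i)A_i\Big(\varphi'(Y_i)+\frac{1}{Y_i}-\varphi(Y_i)\Big),
\end{align*}
and the last bracket vanishes. Since $0\leq A_i\varphi(Y_i)\leq1$, adding the solo revenue gives \eqref{eq:value}.

Next, let $\Psi(y)=e^y\int_y^\infty(\psi(s)-\bar\psi)e^{-s}ds$. This function is bounded, with $\Psi(0)=0$ and $\Psi'-\Psi=\bar\psi-\psi$. Hence, $\Psi(Y_i)$ has drift $(\beta_i+u_i)(\bar\psi-\psi(Y_i))$, which gives \eqref{eq:occ}.
\end{Proof}

\subsection{Proof of Theorem~\ref{thm:prop}(i)}
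\emph{Upper bound:} Let $\theta=\varphi(y^*)$. Since $\varphi\leq\theta+(\varphi-\theta)^+$, equation \eqref{eq:occ} gives
\begin{align*}
\langle\varphi-1\rangle_A\leq x(\theta-1)+(\beta+x)g(\theta)+o(1).
\end{align*}
We have $\theta+g(\theta)\geq\int_0^\infty\varphi(y)e^{-y}dy=1$, so the right side is largest at $x=\alpha$. By $\alpha=(\alpha+\beta)(1-e^{-y^*})$ and \eqref{eq:phi}, its value there is $(\alpha+\beta)y^*E_1(y^*)=\alpha P$. Now use \eqref{eq:value} and $\E[B_C(t)]=t$.

\emph{Lower bound:} Fix $0<z<y^*$, and call pool $i$ \emph{young} if $Y_i<z$. The adversary mines at full power in the young pool of smallest index, and solo if no pool is young. We first show that the honest members do little work in young pools. Let
\begin{align*}
R=\sum_i(e^z-e^{Y_i})^+,\qquad d=\alpha-\beta(e^z-1)>0.
\end{align*}
Per unit of blockwork in pool $i$, the $i$th term of $R$ has drift $-1$ if the pool is young and $e^z-1$ otherwise. Thus, $R$ has drift at most $-d$ whenever $R>0$. Its jumps have size at most $e^z-1$ and total rate at most $1$, so $R^2$ has drift at most $-2dR+(e^z-1)^2$. The long-run average of $\E[R]$ is therefore at most $C=(e^z-1)^2/(2d)$, which does not depend on $m$.

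For $0<z'<z$, at most $R/(e^z-e^{z'})$ pools have $Y_i<z'$. Using \eqref{eq:occ} for the interval $[z',z)$,
\begin{align*}
\varepsilon\triangleq\limsup_{t\to\infty}\langle\mathbf{1}_{[0,z)}\rangle_H\leq\frac{\bmax C}{e^z-e^{z'}}+z-z'.
\end{align*}
Hence, $\varepsilon\to0$ as $\bmax\to0$.

The adversary mines only in young pools. Applying \eqref{eq:occ} to $\mathbf{1}_{[z,\infty)}$ gives $\beta+x\geq(\beta-\varepsilon)e^z-o(1)$. Applying it to $(\varphi-1)\mathbf{1}_{[0,z)}$ and to $(\varphi-\theta)^+$, for any $\theta>0$, gives
\begin{align*}
\langle\varphi-1\rangle_A&\geq(\beta+x)zE_1(z)-\langle\varphi\mathbf{1}_{[0,z)}\rangle_H-o(1)\\
&\geq(\beta-\varepsilon)e^zzE_1(z)-\theta\varepsilon-g(\theta)-o(1).
\end{align*}
Let $t\to\infty$, then $\bmax\to0$, then $\theta\to\infty$, and finally $z\uparrow y^*$. The right side tends to $\beta e^{y^*}y^*E_1(y^*)=\alpha P$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:prop}(ii)}
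Let $\zeta=\alpha/(\alpha+\beta)\to0$. Since $y^*=\zeta+O(\zeta^2)$ and $E_1(y)=-\ln y-\gamma_E+O(y)$, we have $P=\ln(1/\zeta)-\gamma_E+o(1)$. This is the first claim.

Now fix any strategy. For each pool, cut the time axis at $0$ and at the receipt of each of its blocks, canonical or not. For a segment $k$ that starts at time $s_k\leq t$, let $A_k$ be the adversarial blockwork in it up to time $t$. Let $Z_k$ be the honest blockwork of the pool from $s_k$ until its next honest block. The round of a canonical honest block is a union of segments, and for each of them, $Z_k$ is at most the honest blockwork of the round. Different rounds use different segments. Hence,
\begin{align}
\sum_iV_i\leq\sum_k\frac{A_k}{A_k+Z_k}\leq\sum_k\frac{\zeta^2+A_kZ_k}{(\zeta+Z_k)^2},\label{eq:tangent}
\end{align}
where the second step bounds the concave function $A\mapsto A/(A+Z_k)$ by its tangent at $\zeta$.

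Each $s_k$ is a stopping time, so $Z_k\sim\mathrm{Exp}(1)$ given the past at $s_k$. The conditional mean of $\zeta^2/(\zeta+Z_k)^2$ is therefore at most $\zeta$. The expected number of segments is at most $m+(\alpha+\beta)t$, so these terms contribute at most $m+\alpha t$ to the mean of \eqref{eq:tangent}.

For the other terms, write $A_k=\int u_i(s)\,ds$ over the segment. At a time $s$ inside the segment, $Z_k=\beta_i(s-s_k)+Z$, where $Z\sim\mathrm{Exp}(1)$ is independent of the past. With $y=\zeta+\beta_i(s-s_k)$, the conditional mean of $Z_k/(\zeta+Z_k)^2$ is
\begin{align*}
\kappa(y)=\varphi(y)+\zeta\varphi'(y)=(1+\zeta)\varphi(y)-\frac{\zeta}{y}.
\end{align*}
These terms contribute at most $\alpha t\sup_{y\geq\zeta}\kappa(y)$. Thus, \eqref{eq:hyp} holds with $G=1+\sup_{y\geq\zeta}\kappa(y)$.

Uniformly for $\zeta\leq y\leq\sqrt\zeta$, we have $\kappa(y)=-\ln y-\zeta/y-\gamma_E+o(1)$, and $-\ln y-\zeta/y$ is largest at $y=\zeta$. For $y\geq\sqrt\zeta$, we have $\kappa(y)\leq(1+\zeta)\varphi(\sqrt\zeta)=\frac12\ln(1/\zeta)+O(1)$. Hence, $G=\ln(1/\zeta)-\gamma_E+o(1)$. Since $\alpha\leq\zeta$, Lemma~\ref{lem:reduce} gives
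\begin{align*}
\RER\leq G+\frac{\alpha(1+G)}{1-\alpha}=P+o(1),
\end{align*}
where the error is bounded in terms of $\zeta$ alone.\hfill$\blacksquare$

\section{The Bound for PPLNS}\label{app:pplns}
We prove Proposition~\ref{prop:pplns}. Let $W_i\geq W$ be the window of pool $i$, and let $F_i(s)$ be the adversarial fraction of this window at time $s$. A canonical block found at time $s$ and received at time $s+\Delta$ pays the adversary at most $F_i(s)+\alpha\Delta/W$. Each share has weight $1/W_i$ during $W_i$ units of pool blockwork. Hence, the expected sum of $F_i$ over all blocks found in pool $i$ is
\begin{align*}
\E\int_0^tF_i(s)\,(\beta_i+u_i(s))\,ds\leq\E[X_i].
\end{align*}
Together with the solo blocks, these terms contribute at most $\alpha t$ to $\E[B_A(t)]$.

It remains to bound the delay $\Delta$ of an adversarial fPoW $b$ that becomes canonical. Let $S$ be the number of honest blocks minus the number of adversarial blocks found after $b$. When $b$ is found, it is one higher than the canonical tip. Consider the first time at which $b$ or a descendant becomes the canonical tip or receives an honest child. This happens no earlier than the receipt of $b$. Until then, all descendants of $b$ are adversarial, so $S\leq1$ at that time or immediately before it. Thus, $\Delta$ is at most the last time at which $S\leq1$.

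The walk $S$ has drift $d=1-2\alpha$, so it takes mean time $1/d$ to rise by one. Let $\ell_0$ be the mean of the last time at which $S\leq0$, which is finite by a Chernoff bound. The first jump takes mean time $1$. With probability $\alpha$, the walk steps down and then returns to zero. With probability $(1-\alpha)q=\alpha$, it steps up and later returns, where $q=\alpha/(1-\alpha)$. In both cases the return takes conditional mean time $1/d$, since conditioning on a return from above reverses the drift. Hence, $\ell_0=1+2\alpha(1/d+\ell_0)$, i.e., $\ell_0=1/d^2$. The last time at which $S\leq1$ therefore has mean $1/d+1/d^2=2(1-\alpha)/d^2$.

The adversary finds at most $\alpha t$ fPoWs in expectation, so
\begin{align*}
\E[B_A(t)]\leq\alpha t\Big(1+\frac{2\alpha(1-\alpha)}{W(1-2\alpha)^2}\Big).
\end{align*}
Dividing by $\E[B_C(t)]\geq(1-\alpha)t$ completes the proof.\hfill$\blacksquare$

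\end{document}
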